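\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{The Exact Order of the Error in Machine Learning\\ Significance Tests for Misspecified Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear approximation of a non-linear regression function can be tested by fitting a machine learning model and correcting it on a validation set. Teng and Yuan justify this test by a central limit theorem for bounded data. A limit theorem does not say how wrong the significance level is for the model and the sample size at hand, and a Berry--Esseen bound answers only from one side.

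We determine the order of this error for every distribution, every fitted model and every sample size above a constant. All constants depend only on the dimension. In a smooth distance, the error of the chi-square test has order $\lambda+|\mu|^2$ and the error of the normal approximation has order $\lambda+|\mu|+|\tau|$, where $\mu,\tau,\lambda$ are truncated first, third and fourth moments. The same lower bounds hold in the Kolmogorov and convex-set distances, where the upper bounds match up to a discreteness term that cannot be dropped. We assume no finite variance, symmetry, density or eigenvalue bound. The results hold for every multivariate Student statistic of an i.i.d.\ sample.
\end{abstract}

\section{Introduction}

A linear model is often used as a summary of a relationship that is not linear. The target is then the best linear approximation $w^*$, and a significance test for $w^*$ is useful only if its actual level is close to its nominal level.

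\citet{teng} proposed to fit a machine learning model on a training set, take its linear approximation, and add a correction computed from $n$ validation points. Their main theorem (Theorem~3 there) states that the resulting studentized vector $T$ is asymptotically standard normal when the data, the model and the spectrum of the second moment matrix are bounded. The model test compares $|T|^2$ with $\chi^2_d$.

The accuracy of this test depends on the residuals of the fitted model, whose distribution changes with the training set. An accurate model may leave residuals that are nearly zero outside a rare event. After standardization such residuals have very heavy tails, even if the data are bounded. We therefore want a description of the error that is uniform over distributions. Existing theory gives criteria for convergence, upper bounds under moment conditions, and exact rates for a fixed distribution.

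In this work we give matching upper and lower bounds that hold for all distributions. We first write $T$ as a Student statistic of independent scores, in a way that accounts for a finite amount of unlabeled data (Lemma~\ref{lem:score}). We then show that a well-calibrated model test forces certain truncated moments to be small (Theorem~\ref{thm:global}). Our main result (Theorem~\ref{thm:main}) says that these truncated moments give the order of the error, with no loss of logarithms or powers.

Several consequences follow. The error of the model test controls the error of the full normal approximation (Corollary~\ref{cor:joint}). For a fixed model with finite variance, each polynomial rate is equivalent to a tail condition (Corollary~\ref{cor:rates}). In an example in Section~\ref{sec:examples}, the error of the test has order $1/(n\cdot\mathrm{MSE})$, so a better predictor gives a less accurate significance level.

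\section{Related Work}

Three lines of research are relevant.

\textbf{Parameter Inference} under misspecification goes back to \citet{white}. Unlabeled data and fitted models are used by \citet{chakrabortty}, \citet{teng}, \citet{azriel} and \citet{ppi}. \citet{ckr} and \citet{ck} prove Berry--Esseen upper bounds for debiased estimators under moment conditions. They allow the dimension to grow, whereas our constants depend on it.

\textbf{Criteria for Convergence} begin with \citet{ggm}, who showed that Student's statistic is asymptotically standard normal exactly for centered laws in the domain of attraction of the normal law. \citet{gg} proved the multivariate converse for symmetric laws. The corresponding questions for Hotelling's statistic are the subject of recent papers by \citet{wz} and \citet{lpz}. For scalar triangular arrays, see \citet{mason} and \citet{llssx}. We claim no novelty for the qualitative criterion that our bounds imply. The proof of Theorem~\ref{thm:global} follows \citet{ggm} in using two moments of the squared statistic and the sign of a cross term.

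\textbf{Rates of Convergence} for Student's statistic were bounded from above by \citet{bg}. For Hotelling's statistic, \citet{lssx} obtain uniform Berry--Esseen bounds under a moment of order $p\in(2,3]$, and \citet{kano} and \citet{fujikoshi} give expansions under regularity conditions. The closest result to ours is that of \citet{hw}. For a fixed scalar law in the domain of attraction of the normal law, they find the exact order of the Kolmogorov error, up to terms of order $n^{-1/2}$, in terms of truncated moments. We borrow their idea of isolating a leading term, and our $\gamma$ below is a multivariate form of their rate. Our bounds are uniform over all laws, need no attraction hypothesis, hold in each dimension, and identify the different order of the chi-square error. Our lower bounds also have no additive remainder. To our knowledge, such uniform lower bounds are new even for $d=1$.

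\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. Square roots of matrices are symmetric, and $Z\sim\mathcal N(0,I_d)$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

We condition on the training set throughout, so the fitted model $f^1$ is a fixed measurable function. The only assumption is that the objects being estimated exist.

\begin{assumption}[Integrability]\label{ass}
The pair $(x,y)\in\R^d\times\R$ satisfies $\E|x|^2+\E|xy|+\E|xf^1(x)|<\infty$, and $\E xx^T$ is invertible.
\end{assumption}

\begin{definition}[Linear Approximations]
Let $A=(\E xx^T)^{-1}$, $w^*=A\,\E[xy]$, $w^1=A\,\E[xf^1(x)]$ and $z=x(y-f^1(x))$.
\end{definition}

\begin{definition}[Validation Blocks]
We have $n>d$ validation points and $(k-1)n$ unlabeled covariates, all independent and drawn from the population. Block $i$ consists of the $i$th validation covariate and $k-1$ unlabeled ones. Let $G_i$ be the average of $xx^T$ over block $i$, and let $\hat A=(n^{-1}\sum_iG_i)^{-1}$. The value $k=\infty$ stands for unlimited unlabeled data, with $G_i=A^{-1}$ and $\hat A=A$.
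\end{definition}

We measure errors in three ways.

\begin{definition}[Distances]
For random vectors $U,U'$, let $\Delta_s(U,U')=\sup_\phi|\E\phi(U)-\E\phi(U')|$, where $\phi$ ranges over smooth functions whose partial derivatives of orders $0,\dots,6$ are bounded by one. For a random vector $T\in\R^d$, let
\[
\KS=\sup_{t}\big|\PP(|T|^2\le t)-\PP(|Z|^2\le t)\big|,\qquad
\Delta_c=\sup_{K\text{ convex}}\big|\PP(T\in K)-\PP(Z\in K)\big|.
\]
\end{definition}

The next definition contains the quantities that determine these errors.

\begin{definition}[Truncated Moments]\label{def:trunc}
Let $X\in\R^d$ be a random vector and $B$ an invertible matrix. Put $\xi=BX$ and $\bar\xi=\xi\one\{|\xi|\le1\}$. We call $B$ a \emph{scaling} if $\frac12I\preceq n\E\bar\xi\bar\xi^T\preceq2I$. For a scaling, define
\[
\lambda=n\E\min(|\xi|^4,1),\qquad \mu=n\E\bar\xi,\qquad \tau=n\E\bar\xi^{\otimes3},
\]
\[
\eta(B)=\lambda+|\mu|^2,\qquad \gamma(B)=\lambda+|\mu|+|\tau|.
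\]
A number $r\in(0,1]$ is a \emph{resolution} of $B$ if $n\PP(|\xi|\le r)\Cov(\xi\mid|\xi|\le r)\succeq\frac14I$.
\end{definition}

Thus a resolution is a size below which the summands already carry a fixed share of the variance.

\begin{lemma}[Basic Bounds]\label{lem:basic}
Every scaling satisfies $n\lambda\ge1/4$ and $|\tau|^2\le2d\lambda$. If $\eta(B)\le1/16$, then $4\sqrt\lambda$ is a resolution.
\end{lemma}

\section{Estimation}

This section has three parts: a) we express the test through independent scores; b) we show that good calibration forces small truncated moments; c) we determine the order of the error. All proofs are in Appendix~\ref{app:proofs}.

\subsection{The Test Statistic}

The estimator of \citet{teng} is $w^e=w^1+\hat A\,n^{-1}\sum_iz^{(i)}$, where $z^{(i)}$ is the value of $z$ at the $i$th validation point.

\begin{lemma}[Scores]\label{lem:score}
Under Assumption~\ref{ass}, the vectors $X_i=z^{(i)}+G_i(w^1-w^*)$ are i.i.d.\ and centered. Whenever $\hat A$ exists, their average is $\bar X=\hat A^{-1}(w^e-w^*)$.
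\end{lemma}

Define
\begin{equation}\label{eq:T}
\hat D=\frac1{n-d}\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)^T,\qquad T=\sqrt n\,\hat D^{-1/2}\bar X,
\end{equation}
with $T=0$ if $\hat D$ is singular. When the inverses exist,
\[
|T|^2=n(w^e-w^*)^T(\hat A\hat D\hat A)^{-1}(w^e-w^*).
\]

\textbf{Remark:} For $k=\infty$, the matrix $\hat D$ and the statistic $|T|^2$ are exactly those of \citet{teng}. Their vector statistic is \eqref{eq:T} computed from $AX_i$. Our bounds apply to it unchanged, since $A$ can be absorbed into $B$. For finite $k$, their covariance estimator uses only the $z^{(i)}$ and omits the fluctuation of $\hat A$, which can change the limit (Section~\ref{sec:pool}). The terms $G_i$ repair this. Grouping two samples into one is an old device \citep{scheffe}.

Theorems~\ref{thm:global} and~\ref{thm:main} hold for the statistic \eqref{eq:T} of any i.i.d.\ copies $X_1,\dots,X_n$ of a random vector $X\in\R^d$. They do not even require a mean.

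\subsection{From Calibration to Truncated Moments}

An expansion around the normal law is available only when the summands are small. To obtain a lower bound for all distributions, we must first exclude laws with large summands for which $|T|^2$ happens to be close to $\chi^2_d$.

\begin{theorem}[Calibration Forces Small Moments]\label{thm:global}
There is $\delta_0=\delta_0(d)>0$ such that, if $\delta:=\KS+1/n\le\delta_0$, then some scaling $B$ satisfies $\eta(B)\le C\delta^{1/3}$.
\end{theorem}

The exponent $1/3$ is only an intermediate step. The next theorem improves it to one.

\subsection{The Exact Order of the Error}

\begin{theorem}[Exact Order]\label{thm:main}
There are positive constants $c,C,\eta_0,n_0$, depending only on $d$, such that the following holds for every $n\ge n_0$ and every law of $X$.

(i) If $B$ is any scaling with $\eta(B)\le\eta_0$, and $r$ is any resolution of $B$, then
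\begin{align}
c\,\eta(B)&\le\Delta_s(|T|^2,|Z|^2)\le C\eta(B), & c\,\eta(B)&\le\KS\le C\big(\eta(B)+r\big),\label{eq:main1}\\
c\,\gamma(B)&\le\Delta_s(T,Z)\le C\gamma(B), & c\,\gamma(B)&\le\Delta_c\le C\big(\gamma(B)+r\big).\label{eq:main2}
\end{align}

(ii) If there is no such scaling, then all four distances are at least $c$.
\end{theorem}

\textbf{Remark:} In the smooth distance, the theorem gives the order of the error in every case. In the other two distances it does so whenever $r$ is at most a constant multiple of the main term. The term $r$ cannot be dropped. For $d=1$, symmetric signs $X$ and $B=n^{-1/2}$, we have $\eta=\gamma=1/n$ and $r=n^{-1/2}$, while $\PP(T=0)$ has order $n^{-1/2}$ for even $n$.

The model test looks only at the length of $T$. Nevertheless, its error controls the whole distribution of $T$.

\begin{corollary}\label{cor:joint}
For every $n\ge n_0$ and every law of $X$, we have $\KS\le\Delta_c\le C\sqrt{\KS}$.
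\end{corollary}

For a fixed model, Theorem~\ref{thm:main} turns rates into tail conditions.

\begin{corollary}\label{cor:rates}
Fix a centered law of $X$ with finite nonsingular covariance $\Sigma$, and let $B_n=(n\Sigma)^{-1/2}$. As $n\to\infty$, with constants that may depend on the law,
\[
\KS+n^{-1/2}\asymp\eta(B_n)+n^{-1/2},\qquad \Delta_c+n^{-1/2}\asymp\gamma(B_n)+n^{-1/2}.
\]
For $0<a\le1/2$, we have $\KS=O(n^{-a})$ if and only if $\PP(|X|>t)=O(t^{-2-2a})$. Also, $\Delta_s(|T|^2,|Z|^2)=O(1/n)$ if and only if $\E|X|^4<\infty$.
\end{corollary}

In particular, the rate $n^{-1/2}$ for the model test does not need a finite third moment. Among laws with finite variance, it is equivalent to $\PP(|X|>t)=O(t^{-3})$.

\section{Examples}\label{sec:examples}

The following examples are exact calculations with bounded data.

\subsection{Finite Unlabeled Data}\label{sec:pool}

Let $d=1$, $x\sim U(0,1)$, $y=x$ and $f^1=0$, and fix $k\ge2$. Then $z=x^2$ and $X_i=z^{(i)}-G_i$, so $\mathrm{Var}\,X_i=(1-1/k)\mathrm{Var}\,z$. Studentizing with the $z^{(i)}$ alone gives the limit $\mathcal N(0,1-1/k)$. The statistic \eqref{eq:T} has the limit $\mathcal N(0,1)$.

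\subsection{The Square Function}

Consider the example simulated by \citet{teng}, with $x=(1,u)$, $u\sim U(0,1)$ and $y=u^2$. Take the ideal linear fit $f^1=u-1/6$. For every $k$, the score is $X=(u^2-u+1/6)(1,u)$. Its first coordinate has third moment $1/3780\ne0$. With $B=B_n$ and large $n$ we get $\mu=0$, $\lambda\asymp1/n$ and $|\tau|\asymp n^{-1/2}$. Hence
\[
\Delta_s(|T|^2,|Z|^2)\asymp n^{-1},\qquad \Delta_s(T,Z)\asymp\Delta_c\asymp n^{-1/2}.
\]

\subsection{An Accurate Predictor}

Let $d=1$, $k=\infty$ and $x\sim U(1,2)$. Suppose that $y-f^1(x)$ is the indicator of an event of probability $\pi\le1/2$, so the mean squared error of $f^1$ is $\pi$. The score is bounded by $2$, and its second and fourth moments both have order $\pi$. If $n\pi$ exceeds a large constant, the scaling $(n\,\mathrm{Var}X)^{-1/2}$ has $\mu=0$ and $\lambda\asymp1/(n\pi)$. Therefore
\[
\Delta_s(T^2,Z^2)\asymp\frac1{n\pi},\qquad \KS\ge\frac c{n\pi},
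\]
uniformly in this range of $n$ and $\pi$. Bounded data alone thus give no guarantee for a sequence of improving models.

\section{Conclusion}

We have replaced the limit theorem behind the machine learning significance test by two-sided bounds that hold for all distributions. Two questions remain open. One is the best dependence of the constants on $d$. The other is the exact order of the Kolmogorov error when the resolution dominates the truncated moments, where the arithmetic structure of the law matters.

\section*{Broader Impact}

A small prediction error should not be taken as evidence that a reported $p$-value is accurate. The standardized tails of the validation scores should also be examined.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{The Proof of Lemma~\ref{lem:basic}}

By Cauchy--Schwarz, $n\lambda\ge(n\E|\bar\xi|^2)^2\ge1/4$ and $|\tau|^2\le(n\E|\bar\xi|^3)^2\le2d\lambda$.

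Suppose $\eta(B)\le1/16$, so that $n\ge4$ and $r=4\sqrt\lambda\le1$. Then
\[
n\E[|\xi|^2;r<|\xi|\le1]\le\frac\lambda{r^2}=\frac1{16},\qquad
\PP(|\xi|>r)\le\frac\lambda{nr^4}\le\frac12,\qquad
\big|n\E[\xi;|\xi|\le r]\big|\le|\mu|+\frac\lambda{r^3}.
\]
Centering on $\{|\xi|\le r\}$ therefore subtracts a matrix of norm at most $\frac2n(|\mu|+\lambda/r^3)^2\le\frac1{16}+\frac1{256}$. The total loss from $\frac12I$ is less than $\frac14I$. \qed

\subsection{The Proof of Lemma~\ref{lem:score}}

The blocks are i.i.d. Since $\E z=A^{-1}(w^*-w^1)$ and $\E G_i=A^{-1}$, the scores are centered. Finally, $\hat A^{-1}(w^e-w^*)=\hat A^{-1}(w^1-w^*)+n^{-1}\sum_iz^{(i)}=\bar X$. \qed

\medskip
From now on only the vectors $X_i$ matter, and $x,y,z$ denote generic vectors.

\subsection{The Proof of Theorem~\ref{thm:global}}

Let $S=\sum_iX_i$, $V=\sum_iX_iX_i^T$ and $Q=S^TV^{-1}S$, with $Q=\infty$ if $V$ is singular. The matrix $\hat D$ is invertible exactly when $Q<n$, and then the Sherman--Morrison formula gives
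\begin{equation}\label{eq:TQ}
|T|^2=\frac{(n-d)Q}{n-Q}=Q+\frac{Q(Q-d)}{n-Q}.
\end{equation}

Let $P$ be the orthogonal projection onto the column space of the $n\times d$ data matrix. Put $h_i=P_{ii}$, $p_i=\sum_jP_{ij}$ and $\hat L=\sum_ih_i^2$. We have $\sum_ih_i\le d$ and $|P_{ij}|\le\sqrt{h_ih_j}$. If $V$ is invertible, then $P_{ij}=X_i^TV^{-1}X_j$ and $p_i^2\le Qh_i$. A subscript $-J$ means that the observations in $J$ are deleted. We write $h_i^{(j)}$ for the value of $h_i$ after deleting observation $j$.

The residual sum of squares in the regression of the all-ones vector on the data matrix is $n-Q$. The usual deletion formula for least squares thus gives, when $V_{-J}$ is invertible,
\begin{equation}\label{eq:del}
Q_{-J}=Q-|J|+(\one-p_J)^T(I-P_{JJ})^{-1}(\one-p_J).
\end{equation}
In particular, $Q\le Q_{-J}+|J|$.

When $V$ is invertible, define for $i\ne j$
\[
U_{ij}=X_i^TV^{-1}\big(S_{-ij}S_{-ij}^T+3V_{-ij}\big)V^{-1}X_j
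=\sum_{l,m\notin\{i,j\}}P_{il}P_{jm}+3\sum_{l\notin\{i,j\}}P_{il}P_{jl}.
\]
Expand $(\sum_{i\ne j}P_{ij})^2$ according to whether the two pairs share two, one or no indices. Pairs sharing two indices contribute $2\sum_{i\ne j}P_{ij}^2=2(d-\hat L)$. Pairs sharing one index contribute four times the sum of $P_{il}P_{jl}$ over distinct $i,j,l$. Hence
\begin{equation}\label{eq:id}
\sum_{i\ne j}P_{ij}=Q-d,\qquad \sum_{i\ne j}U_{ij}=(Q-d)^2-2d+2\hat L.
\end{equation}

The idea is that the conditional mean of $P_{12}$ is a nonnegative function of $V_{-12}$, and the conditional mean of $-U_{12}$ is a derivative of that function. If $Q$ has nearly the mean and variance of $\chi_d^2$, both are small, and \eqref{eq:id} makes $\hat L$ small. Closeness in distribution does not control moments, so we also need to localize.

\begin{lemma}[Positivity]\label{lem:pos}
Let $W\succ0$, $n_2=n(n-1)$, $x=W^{-1/2}X$ and $e(x)=|x|/\sqrt{1+|x|^2}$. Define
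\[
F(W)=n_2\E\big[X_1^T(W+X_1X_1^T+X_2X_2^T)^{-1}X_2\big],
\]
\[
v(W)=\sqrt{n_2}\,\E\frac{x}{1+|x|^2},\qquad \rho(W)=\sqrt{n_2}\,\E e(x)^3.
\]
Then $F(W)\ge|v(W)|^2$. If $0\preceq H\preceq W$, then
\[
\Big|\frac{d}{dt}F(W+tH)\big|_{t=0}\Big|\le C\big(F(W)+\rho(W)\sqrt{F(W)}\big).
\]
\end{lemma}

\begin{proof}
By a linear change of variables, assume $W=I$. Let $x,x'$ be independent copies. For complex $|t|\le1/4$, let $N=(I+tH)^{-1}$, so $\|N-I\|\le1/3$. Put $\alpha=1+x^TNx$, $\alpha'=1+x'^TNx'$ and $\beta=x^TNx'$. Woodbury's formula gives
\[
k_t:=x^T(I+tH+xx^T+x'x'^T)^{-1}x'=\frac\beta{\alpha\alpha'-\beta^2}.
\]
With $M=I+xx^T+x'x'^T$, we have $\|M^{-1/2}tHM^{-1/2}\|\le1/4$ and $|M^{-1/2}x|\le e(x)$. Thus $|k_t|\le\frac43e(x)e(x')$.

At $t=0$, the geometric series gives
\[
k_0=\sum_{j\ge0}\Big\langle\frac{x^{\otimes(2j+1)}}{(1+|x|^2)^{j+1}},\frac{x'^{\otimes(2j+1)}}{(1+|x'|^2)^{j+1}}\Big\rangle .
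\]
All terms have the sign of $x^Tx'$, so the partial sums are bounded by $|k_0|$. We may take expectations term by term. Each expectation is a squared norm, and the first one gives $F\ge|v|^2$.

Next, $|\alpha|\ge\frac23(1+|x|^2)$, and therefore $|x/\alpha-x/(1+|x|^2)|\le e(x)^3$. In the identity
\[
k_t=(x/\alpha)^TN(x'/\alpha')+\frac{\beta^2}{\alpha\alpha'}k_t,
\]
the last term has modulus at most $Ce(x)^3e(x')^3$. So the analytic function $f(t)=n_2\E k_t$ satisfies $|f(t)|\le C(|v|^2+\rho^2)\le C(F+\rho^2)$ on $|t|\le1/4$.

We finish as in the inequality of \citet{glaeser}. By the first part, $f\ge0$ for real $t$. Cauchy's estimates and Taylor's formula then give $|f'(0)|\le F/t+C(F+\rho^2)t$ for $0<t\le1/8$. Take $t=\frac18\sqrt{F/(F+\rho^2)}$, or let $t\to0$ if $F=0$.
\end{proof}

Let $q\ge3$. Fix a function $\omega$ with values in $[0,1]$ that equals one on $(-\infty,16q]$, vanishes on $[16q+1,\infty]$, and has two derivatives bounded by an absolute constant. Put $\omega_J=\omega(Q_{-J})$ and
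\[
Y_1=\sum_{i\ne j}P_{ij}\omega_{ij},\qquad Y_2=\sum_{i\ne j}U_{ij}\omega_{ij},
\]
where both are zero if $V$ is singular.

\begin{lemma}[Localization]\label{lem:loc}
For every sample, $|Y_1|\le Cq^2$ and $|Y_2|\le Cq^3$.
\end{lemma}

\begin{proof}
We first show that every sample satisfies
\begin{equation}\label{eq:first}
|\omega_j-\omega_\emptyset|\le Cq\sqrt{h_j}.
\end{equation}
If $Q>17q$, both terms vanish. If $h_j>1/4$, the bound is trivial. Otherwise \eqref{eq:del} gives $|Q_{-j}-Q|=|h_j-2p_j+p_j^2|/(1-h_j)\le Cq\sqrt{h_j}$.

We may assume $Q\le17q$, since otherwise all $\omega_{ij}$ vanish. Let $\beta_{ij}=\omega_{ij}-\omega_i-\omega_j+\omega_\emptyset$. Suppose $h_i,h_j\le1/4$ and let $J=\{i,j\}$. Then $\|P_{JJ}\|\le1/2$, and removing the off-diagonal entries of $P_{JJ}$ changes $(I-P_{JJ})^{-1}$ by at most $4|P_{ij}|$ in norm. By \eqref{eq:del},
\[
|Q_{-ij}-Q_{-i}-Q_{-j}+Q|\le Cq\sqrt{h_ih_j}.
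\]
Together with the bound on $|Q_{-j}-Q|$ and the bounds on $\omega',\omega''$, this gives $|\beta_{ij}|\le Cq^2\sqrt{h_ih_j}$. At most $4d$ indices have $h_i>1/4$. For these, \eqref{eq:first} applied with and without observation $i$ gives $|\beta_{ij}|\le Cq\big((h_j^{(i)})^{1/2}+h_j^{1/2}\big)$. Summing both cases with Cauchy--Schwarz,
\begin{equation}\label{eq:second}
\sum_{i\ne j}\sqrt{h_ih_j}\,|\beta_{ij}|\le Cq^2.
\end{equation}

Now let $R_{ij}$ be a symmetric array with
\[
|R_{ij}|\le b\sqrt{h_ih_j},\qquad \Big|\sum_{j:j\ne i}R_{ij}\Big|\le bq\sqrt{h_i},\qquad \Big|\sum_{i\ne j}R_{ij}\Big|\le bq^2.
\]
Write $\omega_{ij}=\omega_\emptyset+(\omega_i-\omega_\emptyset)+(\omega_j-\omega_\emptyset)+\beta_{ij}$. Then \eqref{eq:first} and \eqref{eq:second} give $|\sum_{i\ne j}R_{ij}\omega_{ij}|\le Cbq^2$.

The array $P_{ij}$ has off-diagonal row sums $o_i=p_i-h_i$ with $|o_i|\le C\sqrt{qh_i}$, so it qualifies with $b=C$. Since $P^2=P$,
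\begin{align*}
U_{ij}&=(o_i-P_{ij})(o_j-P_{ij})+3P_{ij}(1-h_i-h_j)\\
&=o_io_j+(3-3h_i-o_i)P_{ij}-P_{ij}(o_j-P_{ij}+3h_j).
\end{align*}
The last product is at most $C\sqrt{qh_i}\,h_j$ in absolute value, and $|\sum_jo_j|\le Cq$. With \eqref{eq:id}, this shows that $U_{ij}$ qualifies with $b=Cq$.
\end{proof}

\begin{lemma}[Deleting Two Points]\label{lem:two}
Let $n\ge4$ and $1/n\le\delta\le1$, and suppose $\PP(Q>q)\le C\delta$. Let $\mathcal G$ be the event that $Q\le q$ and $Q_{-ij}\le16q$ for all $i\ne j$. Then $\PP(Q_{-12}>16q)\le C\delta$ and $\PP(\mathcal G^c)\le C\sqrt\delta$.
\end{lemma}

\begin{proof}
Say that $x$ is \emph{outside} $W$ if $xx^T\not\preceq W$. For invertible $V$, the point $X_i$ is outside $V_{-i}$ exactly when $h_i>1/2$. If $h_i\le1/2$, then \eqref{eq:del} gives $Q_{-i}\le3Q+3$. Since $\PP(h_1>1/2)\le2d/n$, we get $\PP(Q_{-1}>4q)\le C\delta$. Repeating the argument gives $\PP(Q_{-12}>16q)\le C\delta$.

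The same inequality shows that on $\mathcal G^c$ one of three things happens:
\begin{itemize}
\item $Q>q$;
\item for some $i$, $Q_{-i}>4q$ and $X_i$ is outside $V_{-i}$;
\item for some $i\ne j$, $Q_{-ij}>16q$ and both $X_i$ and $X_j$ are outside $V_{-ij}$.
\end{itemize}
Let $\pi(W)$ be the probability that a fresh copy of $X$ is outside $W$. Then
\begin{equation}\label{eq:bad}
\PP(\mathcal G^c)\le C\delta+\E[n\pi(V_{-1});Q_{-1}>4q]+\E[n^2\pi(V_{-12})^2;Q_{-12}>16q].
\end{equation}

In any finite sample, call a set $J$ \emph{exposed} if every $X_j$ with $j\in J$ is outside $V_{-J}$. We claim that there are at most $(2d)^ll!$ exposed sets of size $l$. If $J$ is one, some $u$ satisfies $\sum_{j\in J}(u^TX_j)^2>\frac12u^TVu$. Since $(u^TX_j)^2\le h_ju^TVu$, some $i\in J$ has $h_i>1/(2l)$. There are at most $2dl$ such indices, and $J\setminus\{i\}$ is exposed in the sample without $i$. The claim follows by induction.

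Let $V_m$ be the matrix $V$ for $m$ observations. Applying the claim to $m+l$ observations gives
\[
\E\pi(V_m)^l\le(2d)^ll!\Big/\binom{m+l}l\le(2d)^l(l!)^2m^{-l}.
\]
Use this with $l=2$ and $l=4$, and apply Cauchy--Schwarz in \eqref{eq:bad}.
\end{proof}

We now prove the theorem, taking $\delta$ small.

\emph{Step 1: the leverages are small.} Since $T=0$ when $Q\ge n$, this event has probability at most $\KS$. The change of variable \eqref{eq:TQ} moves the $\chi_d^2$ distribution function by at most $C/n$ on $[0,n/2]$. By monotonicity beyond $n/2$,
\[
\sup_t|\PP(Q\le t)-\PP(|Z|^2\le t)|\le C\delta .
\]
Take $q=C_0\log(1/\delta)$, with $C_0=C_0(d)$ so large that $\E[1+|Z|^4;|Z|^2>q]\le\delta$. Then Lemma~\ref{lem:two} applies. Integration by parts gives
\[
\big|\E[Q-d;Q\le q]\big|+\big|\E[(Q-d)^2-2d;Q\le q]\big|\le C\delta q^2.
\]
On $\mathcal G$ all $\omega_{ij}$ equal one. With $L=\E\hat L$, equation \eqref{eq:id} and Lemmas~\ref{lem:loc} and~\ref{lem:two} give
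\begin{equation}\label{eq:Y}
|\E Y_1|\le C\sqrt\delta\,q^2,\qquad |\E Y_2-2L|\le C\sqrt\delta\,q^3.
\end{equation}

Let $W=V_{-12}$ and condition on $X_3,\dots,X_n$. Then $\E Y_1=\E[\omega_{12}F(W)]\ge0$. Likewise, $-\E Y_2$ is the expectation of $\omega_{12}$ times the derivative of $F$ at $W$ in the direction $H=S_{-12}S_{-12}^T+3W$. When $\omega_{12}\ne0$, we have $0\preceq H\preceq(Q_{-12}+3)W\preceq CqW$. Lemma~\ref{lem:pos} gives
\begin{equation}\label{eq:Y2}
|\E Y_2|\le Cq\Big(\E Y_1+\sqrt{\E Y_1\cdot\E[\omega_{12}\rho(W)^2]}\Big).
\end{equation}

Note that $e(W^{-1/2}X_1)^2=h_1^{(2)}$. If $h_j\le1/2$, then $V_{-j}\succeq V/2$ and $h_i^{(j)}\le2h_i$. At most $4\hat L$ indices have $h_j>1/2$, and always $\sum_ih_i^{(j)}\le d$. Using $(\sum_ih_i^{3/2})^2\le d\hat L$, we obtain
\begin{equation}\label{eq:lev}
\sum_{i\ne j}\big(h_i^{(j)}h_j^{(i)}\big)^{3/2}\le16d\hat L,\qquad \sum_{i\ne j}\big(h_i^{(j)}\big)^2\le4(n+d)\hat L.
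\end{equation}
The first bound gives $\E[\omega_{12}\rho(W)^2]\le CL$. By \eqref{eq:Y} and \eqref{eq:Y2}, $L\le C\sqrt\delta q^3+C\delta^{1/4}q^2\sqrt L$. Hence
\begin{equation}\label{eq:L}
L+\E[\omega_{12}F(W)]\le C\sqrt\delta\,q^4\le C\delta^{1/3}.
\end{equation}

\emph{Step 2: choosing a scaling.} Let $\mathcal E=\{Q_{-12}\le16q\}$. On $\mathcal E$, let $x=W^{-1/2}X$ for a fresh copy $X$, and put
\[
\kappa=n\E[\min(|x|^2,1)\mid W],\quad \ell=n\E[\min(|x|^4,1)\mid W],\quad \Gamma=n\E[xx^T\one\{|x|\le1\}\mid W].
\]
Since $\min(|x|^2,1)\le2e(x)^2$, we have $\E[\kappa;\mathcal E]\le2n\E h_1^{(2)}\le4d$. Similarly, \eqref{eq:lev} gives $\E[\ell;\mathcal E]\le CL$.

To bound $\Gamma$ from below, take an independent sample $X_3',\dots,X_n'$ with matrix $W'$. Let $\mathcal A$ be the event that $\mathcal E$ holds, all $|W^{-1/2}X_i'|\le1$, and $\tr(W^{-1}W')\le100d$. By Markov's inequality,
\[
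\PP(\mathcal A^c)\le C\delta+CL+1/25\le1/20.
\]
Let $\mathcal A'$ be the same event with the two samples exchanged. On $\mathcal A'$ we have $W'\succeq W/(100d)$. With probability at least $4/5$, the conditional probability of $\mathcal A\cap\mathcal A'$ given the first sample is at least $1/2$. For such a first sample, $\mathcal E$ holds and $\Gamma\succeq I/(200d)$.

By \eqref{eq:L} and three more applications of Markov's inequality, each with failure probability $1/10$, we can fix a value of $W$ with
\[
\Gamma\succeq I/(200d),\qquad \tr\Gamma\le\kappa\le40d,\qquad \ell+F(W)\le C\delta^{1/3}.
\]
Since $\big|x\one\{|x|\le1\}-x/(1+|x|^2)\big|\le\min(|x|^3,1)$, Lemma~\ref{lem:pos} gives
\[
\big|n\E[x;|x|\le1]\big|\le C\sqrt{F(W)}+\sqrt{\kappa\ell}\le C\delta^{1/6}.
\]
Take $B=\Gamma^{-1/2}W^{-1/2}$. The events $\{|BX|\le1\}$ and $\{|x|\le1\}$ differ only where $c\le|x|\le C$, which has probability at most $C\ell/n$. Therefore $|n\E\bar\xi\bar\xi^T-I|\le C\ell$, $\lambda\le C\ell$ and $|\mu|\le C\delta^{1/6}$. For small $\delta_0$, the matrix $B$ is a scaling with $\eta(B)\le C\delta^{1/3}$. \qed

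\subsection{The Proof of Theorem~\ref{thm:main}}

We first prove (i). Write $\eta=\eta(B)$ and $\gamma=\gamma(B)$. By Lemma~\ref{lem:basic}, $1/n\le4\eta$, so $n$ is large when $\eta_0$ is small.

We normalize as follows. Let $\Gamma=n\E\bar\xi\bar\xi^T$. Replace $B$ by $O\Gamma^{-1/2}B$, where the orthogonal matrix $O$ makes this product positive definite. Keep the original events that define the truncation and the resolution. This changes $\lambda,|\mu|,|\tau|$ by bounded factors only. We now have
\[
B\succ0,\qquad n\E\bar\xi\bar\xi^T=I,\qquad |\bar\xi|^2\le2,\qquad n\E|\bar\xi|^4+|\mu|^2\le4\eta,\qquad n\PP(\xi\ne\bar\xi)\le\eta.
\]
In this subsection $(S,V)=\sum_i(\xi_i,\xi_i\xi_i^T)$, and $(\bar S,\bar V)$ is the same sum for the $\bar\xi_i$. The value of $Q=S^TV^{-1}S$ is unchanged. When $\hat D$ is invertible,
\begin{equation}\label{eq:TJ}
T=\sqrt{1-d/n}\;J(V-SS^T/n)\,S,\qquad\text{where } J(W)=(B^{-1}WB^{-1})^{-1/2}B^{-1}.
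\end{equation}
Note that $J(I)=I$ and $J(W)^TJ(W)=W^{-1}$. The next lemma is the reason no eigenvalue condition is needed.

\begin{lemma}[Square Root]\label{lem:root}
On $\{\|W-I\|\le1/2\}$, the derivatives of $J$ of each fixed order are bounded uniformly in $B$.
\end{lemma}

\begin{proof}
Let $N_u=(I+u^2B^2)^{-1}$. The formula $M^{-1/2}=\frac2\pi\int_0^\infty(M+u^2I)^{-1}du$ gives
\[
J(W)=\frac2\pi\int_0^\infty BN_u\big(I+(W-I)N_u\big)^{-1}du.
\]
We have $\|N_u\|\le1$ and $\int_0^\infty\|BN_u\|\,du\le\int_0^\infty\tr(BN_u)\,du=d\pi/2$. Differentiate under the integral.
\end{proof}

For a function $\Phi(s,W)$ of a vector and a symmetric matrix, let $\|\Phi\|_j$ be the supremum of its partial derivatives of orders $0,\dots,j$ in absolute value, each divided by $(1+|s|)^{12}$. Write $\partial_a$ and $\partial_M$ for directional derivatives in $s$ and in $W$. The next lemma is a higher-order form of Lindeberg's replacement argument.

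\begin{lemma}[Expansion]\label{lem:exp}
Let $(a,M)$ be random, with $aa^T\preceq M$, $\tr M\le2$, $n\E M=I$ and $n\E(\tr M)^2+|n\E a|^2\le\epsilon\le1$. Let $\Xi$ be a sum of $n$ independent copies. Put $\Theta=n\E aa^T$, $\theta=1-1/n$,
\[
G=(\Theta^{1/2}Z,I),\qquad G'=(\sqrt\theta\,\Theta^{1/2}Z,\theta I),\qquad \cL=n\E\big[\partial_a+\tfrac16\partial_a^3+\partial_a\partial_M\big],
\]
with $Z$ independent of $(a,M)$. Then
\begin{align}
\E\Phi(\Xi)-\E\Phi(G)&=\E\cL\Phi(G)+O(\epsilon\|\Phi\|_6),\label{eq:exp1}\\
\E\Phi(\Xi)-\E\Phi(G)&=n\big[\E\Phi(G'+(a,M))-\E\Phi(G)\big]+\tfrac12\E\cL^2\Phi(G)+O(\epsilon^{3/2}\|\Phi\|_9).\label{eq:exp2}
\end{align}
Moreover, $|\E\cL\Phi(G)|\le C\sqrt\epsilon\|\Phi\|_3$, and $\E\cL\Phi(G)=0$ if $\Phi$ is even in $s$.
\end{lemma}

\begin{proof}
Let $b^2=\tr M$. Then $|a|\le b$, $|M|\le b^2$, $n\E b^3\le\sqrt{d\epsilon}$ and $1/n\le\epsilon$. Let $\cP$ and $\cP_0$ average a function over the shifts $(a,M)$ and $(\Theta^{1/2}Z/\sqrt n,I/n)$, respectively. Put $\cD=n(\cP-\cP_0)$. These operators commute with each other and with derivatives.

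In Taylor's formula for $\cD$, the terms $\partial_M+\frac12\partial_a^2$ cancel in expectation against those of the Gaussian shift. The odd terms of the Gaussian shift have mean zero. Hence, for each fixed $j$,
\begin{gather*}
\|\cD\Phi\|_j+\|\cL\Phi\|_j\le C\sqrt\epsilon\,\|\Phi\|_{j+3},\qquad \|(\cD-\cL)\Phi\|_j\le C\epsilon\|\Phi\|_{j+4},\\
\|(\cP_0-1)\Phi\|_j\le C\epsilon\|\Phi\|_{j+2}.
\end{gather*}
For $t\in[0,1]$ and $m\le n$, the operator $(\cP_0+t\cD/n)^m$ averages over a sum of $m$ independent shifts. By Rosenthal's inequality, the vector part of this sum has twelfth moment at most $C$. So these operators are uniformly bounded in the norms above. Taylor's formula in $t$ gives
\begin{align*}
\cP^n\Phi&=\cP_0^n\Phi+\cP_0^{n-1}\cD\Phi+O(\|\cD^2\Phi\|_0),\\
\cP^n\Phi&=\cP_0^n\Phi+\cP_0^{n-1}\cD\Phi+\tfrac\theta2\cP_0^{n-2}\cD^2\Phi+O(\|\cD^3\Phi\|_0),
\end{align*}
where all functions are evaluated at the origin. In the first line, replace $\cP_0^{n-1}\cD$ by $\cP_0^n\cL$ to get \eqref{eq:exp1}. In the second line, the term $\cP_0^{n-1}\cD\Phi$ is exactly the first term on the right of \eqref{eq:exp2}. Replace $\theta\cP_0^{n-2}\cD^2$ by $\cP_0^n\cL^2$, using $\cD^2-\cL^2=(\cD-\cL)(\cD+\cL)$, to get \eqref{eq:exp2}. Finally, each term of $\cL$ has an odd number of derivatives in $s$, and $Z$ is symmetric.
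\end{proof}

In Steps 1--3 we use this lemma with $(a,M)=(\bar\xi,\bar\xi\bar\xi^T)$ and $\epsilon=4\eta$. Then $\Theta=I$, and the coefficients of $\cL$ are linear in $(\mu,\tau)$.

\medskip
\emph{Step 1: upper bounds in the smooth distance.} Fix a smooth function $\chi$ with values in $[0,1]$ that equals one for $|W-I|\le1/8$ and vanishes for $|W-I|\ge1/4$. Let $f(z)$ be $\phi(z)$ or $\phi(|z|^2)$, with $\phi$ as in the definition of $\Delta_s$. By Lemma~\ref{lem:root}, the function $\Phi(s,W)=\chi(W)f(J(W)s)$ has $\|\Phi\|_6\le C$.

We have $\E|\bar V-I|^2\le4\eta$ and $\E|\bar S|^{12}\le C$. So, outside an event of probability $C\eta$, no point is truncated, $|\bar V-I|\le1/8$ and $|\bar S|^2\le n/8$. In that case \eqref{eq:TJ} gives $|f(T)-\Phi(\bar S,\bar V)|\le C(1+|\bar S|)^4/n$. By \eqref{eq:exp1},
\begin{equation}\label{eq:lin}
\E f(T)-\E f(Z)=\Lambda_1(f)+O(\eta),\qquad \Lambda_1(f):=\E\,\cL\big[f(J(W)s)\big](Z,I).
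\end{equation}
Here $|\Lambda_1(f)|\le C(|\mu|+|\tau|)$, and $\Lambda_1(f)=0$ for even $f$. This proves both upper bounds for $\Delta_s$.

\medskip
\emph{Step 2: lower bounds for the model test.} Let $\phi$ be smooth and compactly supported, with $\phi(0)=0$. Constants in $O_\phi$ may depend on $\phi$. Fix a function $\chi_+$ with values in $[0,1]$ and bounded derivatives that equals one on $\{W\succeq I/2\}$ and is supported in $\{W\succeq I/4\}$. It can be obtained by mollifying the indicator of $\{W\succeq\frac38I\}$. Let
\[
\Phi(s,W)=\chi_+(W)\,\phi(s^TW^{-1}s).
\]
For $W\succeq I/4$, each derivative of $s^TW^{-1}s$ is at most a constant times $1+s^TW^{-1}s$. So $\Phi$ has globally bounded derivatives of each order.

We claim that $\PP(V\not\succeq I/2)\le C\eta^2$. Indeed, $V\succeq V^*:=\sum_i\xi_i\xi_i^T\one\{|\xi_i|\le\eta^{1/4}\}$, and $|\E V^*-I|\le C\sqrt\eta$. Rosenthal's inequality gives
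\[
\E|V^*-\E V^*|^4\le C\eta^2+Cn\E[|\xi|^8;|\xi|\le\eta^{1/4}]\le C\eta^2,
\]
and the claim follows from Markov's inequality.

Next we restore the truncated points. Let $\Xi_{-i}$ be $(\bar S,\bar V)$ without its $i$th summand. If at most one point is truncated, then
\[
\Phi(S,V)-\Phi(\bar S,\bar V)=\sum_i\one\{\xi_i\ne\bar\xi_i\}\big[\Phi(\Xi_{-i}+(\xi_i,\xi_i\xi_i^T))-\Phi(\Xi_{-i})\big].
\]
The expected number of pairs of truncated points is at most $\eta^2$, so this identity holds in expectation up to $O_\phi(\eta^2)$. Applying \eqref{eq:exp1} to translates of $\Phi$ gives
\[
\E\Phi(\Xi_{-i}+y)=\E\Phi(G'+y)+O_\phi(\sqrt\eta)
\]
uniformly in the shift $y$. Here removing one summand, and replacing $G$ by $G'$, each cost $O_\phi(n^{-1/2})$. Define
\[
\psi_\phi(x)=\E\phi\Big(\frac{(Z_1+|x|)^2}{1+|x|^2}+\sum_{j\ge2}Z_j^2\Big)-\E\phi(|Z|^2).
\]
By rotation invariance, $\E\Phi(G'+(x,xx^T))-\E\Phi(G)=\psi_\phi(x/\sqrt\theta)$, and $\psi_\phi(0)=0$. Adding the contribution of the truncated points to \eqref{eq:exp2} yields
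\begin{equation}\label{eq:full}
\E\Phi(S,V)-\E\phi(|Z|^2)=n\E\psi_\phi(\xi/\sqrt\theta)+\tfrac12\E\cL^2\Phi(Z,I)+O_\phi(\eta^{3/2}).
\end{equation}

Put $\tilde\phi(t)=t(t-d)\phi'(t)$. When $V$ is invertible, \eqref{eq:TQ} gives $\phi(|T|^2)=\phi(Q)+\tilde\phi(Q)/n+O_\phi(n^{-2})$. This includes the case $Q=n$, because $\phi(0)=0$. Also $\E[\chi_+(V)\tilde\phi(Q)]=\E\tilde\phi(|Z|^2)+O_\phi(\eta)$ by \eqref{eq:exp1}. With \eqref{eq:full} and the claim above, we conclude that
\begin{equation}\label{eq:quad}
\E\phi(|T|^2)-\E\phi(|Z|^2)=\Lambda_2(\phi)+O_\phi(\eta^{3/2}),
\end{equation}
where
\[
\Lambda_2(\phi)=n\E\psi_\phi(\xi/\sqrt\theta)+\tfrac12\E\,\cL^2\big[\phi(s^TW^{-1}s)\big](Z,I)+\tfrac1n\E\tilde\phi(|Z|^2).
\]

The linear functional $\Lambda_2$ is also defined on polynomials. Direct computation gives $\psi_t=0$ and $\psi_{t^2}(x)=-2|x|^4/(1+|x|^2)^2$. Let $\nu=n\E|\bar\xi|^2\bar\xi$, so $|\nu|\le\sqrt d|\tau|$. At $W=I$ we have $\partial_MW^{-1}=-M$ and $\partial_M\partial_{M'}W^{-1}=MM'+M'M$. Therefore
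\[
\tfrac12\cL^2[s^TW^{-1}s]=|\mu|^2-2\mu^T\nu+|\nu|^2+|\tau|^2\qquad\text{at }W=I.
\]
It follows that
\begin{align*}
\Lambda_2(t)&=|\mu-\nu|^2+|\tau|^2+2d/n\ \ge\ c\,(|\mu|^2+|\tau|^2+1/n),\\
\Lambda_2(t^2)&\le-c\lambda+C(|\mu|^2+|\tau|^2+1/n).
\end{align*}
So there are constants $C_1,c_1>0$, depending only on $d$, such that $p(t)=C_1t-t^2$ satisfies $\Lambda_2(p)\ge c_1\eta$.

It remains to cut off $p$. Fix a smooth compactly supported function $\zeta$ that equals one on $[0,1]$. For $q\ge1$, let $\phi_q(t)=p(t)\zeta(t/q)$ and $g=p-\phi_q$. Then $g$ vanishes on $[0,q]$, and its derivatives of orders $0,\dots,6$ are at most $C(1+t)^2$. We claim that
\begin{equation}\label{eq:cut}
|\Lambda_2(g)|\le\epsilon_q\eta,
\end{equation}
where $\epsilon_q$ denotes a quantity that depends only on $d$ and $q$ and tends to zero as $q\to\infty$. For the last two terms of $\Lambda_2$, this follows from dominated convergence and $|\mu|^2+|\tau|^2+1/n\le C\eta$.

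For the first term, let $u=|x|$. The symmetrized law of $(Z_1+u)/\sqrt{1+u^2}$ has density
\[
\sqrt{1+u^2}\,e^{-u^2(z^2+1)/2}\cosh\big(uz\sqrt{1+u^2}\big)
\]
with respect to $\mathcal N(0,1)$. This is even in $u$, and its $u^2$ coefficient vanishes. For $u\le1$ it therefore differs from one by at most $Cu^4e^{2|z|}$. For $u>1$, use $(Z_1+u)^2/(1+u^2)\le Z_1^2+1$. Together these give $|\psi_g(x)|\le\epsilon_q\min(|x|^4,1)$, which proves \eqref{eq:cut}.

Fix $q=q(d)$ with $\epsilon_q\le c_1/2$ in \eqref{eq:cut}, and let $\phi_*=\phi_q$. If $\eta_0$ is small enough, \eqref{eq:quad} gives
\begin{equation}\label{eq:witness}
\E\phi_*(|T|^2)-\E\phi_*(|Z|^2)\ge c_1\eta/4.
\end{equation}
The function $\phi_*$ depends only on $d$. The left side is at most $C\Delta_s(|T|^2,|Z|^2)$. By integration by parts, it is also at most $C\,\KS$. This proves the lower bounds in \eqref{eq:main1}.

\medskip
\emph{Step 3: lower bounds for the vector.} Let $\Delta=\min(\Delta_s(T,Z),\Delta_c)$. Every smooth compactly supported $f$ satisfies $|\E f(T)-\E f(Z)|\le C_f\Delta$. For $\Delta_c$, this follows by writing $f$ as an integral of indicators of orthants against $\partial_1\cdots\partial_df$. In particular, \eqref{eq:witness} gives $\eta\le C\Delta$. Then \eqref{eq:lin} gives $|\Lambda_1(f)|\le C_f\Delta$.

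We compute $\Lambda_1$ on polynomials. By Lemma~\ref{lem:root}, $\Lambda_1(z_j)=\mu_j+O(|\tau|)$. Differentiating $J^TJ=W^{-1}$ at $I$ gives $u^T(\partial_MJ)u=-\frac12u^TMu$. For a unit vector $u$, let $f_u(z)=(u^Tz)^3-3u^Tz$. The three terms of $\cL$ contribute $0$, $\langle\tau,u^{\otimes3}\rangle$ and $-3\langle\tau,u^{\otimes3}\rangle$, so
\[
\Lambda_1(f_u)=-2\langle\tau,u^{\otimes3}\rangle.
\]
Finitely many tensors $u^{\otimes3}$ span the symmetric tensors. So there is a finite set of polynomials, depending only on $d$, on which $\max|\Lambda_1|\ge c(|\mu|+|\tau|)$. Multiplying them by $\zeta(|z|^2/q)$ changes $\Lambda_1$ by at most $\epsilon_q(|\mu|+|\tau|)$, by dominated convergence and Lemma~\ref{lem:root}. A large fixed $q$ gives $|\mu|+|\tau|\le C\Delta$. Together with $\lambda\le C\eta\le C\Delta$, this proves the lower bounds in \eqref{eq:main2}.

\medskip
\emph{Step 4: upper bounds for convex sets.} We use Corollary~2.2 of \citet{sz}, which states the following. Let $y_i$ be a centered $\R^d$-valued function of the $i$th of $n$ independent observations, with $\sum_i\E y_iy_i^T=I$, and let $Y=\sum_iy_i$. Let $T'$ be a statistic, $\mathcal O$ an event, and $\Omega\ge|T'-Y|\one_{\mathcal O}$. Let $\Omega^{(i)}$ be independent of the $i$th observation. Then, for every convex $K$,
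\begin{multline}\label{eq:sz}
|\PP(T'\in K)-\PP(Z\in K)|\\ \le259\sqrt d\sum_i\E|y_i|^3+2\E|Y|\Omega+2\sum_i\E|y_i||\Omega-\Omega^{(i)}|+\PP(\mathcal O^c).
\end{multline}
We use it to replace the small summands by a Gaussian vector, which smooths the indicator of $K$.

Call a point \emph{small} if it lies in the event that defines the resolution, and let $\pi$ be the probability of that event. Small points are not truncated and satisfy $|\xi|\le\sqrt2r$. The matrix $\Gamma_1=n\pi\Cov(\xi\mid\text{small})$ satisfies $I/8\preceq\Gamma_1\preceq I$. Hence $n\pi\ge c/r^2$, and in particular $n^{-1/2}\le Cr$.

Let $\mathcal F$ record which points are small and the values of all other points. Put
\[
a_i=\E[\bar\xi_i\mid\mathcal F],\quad M_i=\E[\bar\xi_i\bar\xi_i^T\mid\mathcal F],\quad y_i=\bar\xi_i-a_i,\quad R_i=\bar\xi_i\bar\xi_i^T-M_i,
\]
and let $s,W,Y,R$ be the respective sums. The pairs $(a_i,M_i)$ are i.i.d. By Jensen's inequality, they satisfy the hypotheses of Lemma~\ref{lem:exp} with $\epsilon=4\eta$, and $\Theta=I-\Gamma_1$.

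Given $\mathcal F$, the pairs $(y_i,R_i)$ are independent and centered. Also $\Cov(Y\mid\mathcal F)=\sigma\Gamma_1$, where $\sigma$ is the number of small points divided by $n\pi$. We have $\E(\sigma-1)^2\le Cr^2$, $|y_i|\le Cr$ and $\sum_i\E[|R_i|^2\mid\mathcal F]\le C\sigma r^2$. Define
\[
\mathcal H=\{|\sigma-1|\le\tfrac12,\ |W-I|\le\tfrac18\}\in\mathcal F,\qquad \mathcal O=\{|R|\le\tfrac18,\ |\bar S|\le n^{1/4}\}.
\]
By Markov's inequality, $\PP(\mathcal H^c)+\PP(\mathcal O^c)\le C(\eta+r^2)$.

Let $\bar T$ be \eqref{eq:TJ} computed from $(\bar S,\bar V)=(s+Y,W+R)$, so $\PP(T\ne\bar T)\le\eta$. On $\mathcal H\cap\mathcal O$, Lemma~\ref{lem:root} gives
\[
|J(W)^{-1}\bar T-s-Y|\le\Omega:=C(1+|s|+|Y|)(|R|+r).
\]
Define $\Omega^{(i)}$ by replacing $Y,R$ with $Y-y_i,R-R_i$. Then
\[
|\Omega-\Omega^{(i)}|\le C|y_i|(|R-R_i|+r)+C(1+|s|+|Y-y_i|)|R_i|.
\]
On $\mathcal H$, apply \eqref{eq:sz} conditionally on $\mathcal F$ to $J(W)^{-1}\bar T-s$, after multiplying by the bounded matrix $(\sigma\Gamma_1)^{-1/2}$. Conditionally, $\E|Y|^4\le C$, $\sum_i\E|y_i|^3\le Cr$ and $\sum_i\E|y_i||R_i|\le Cr$. By independence and Cauchy--Schwarz, the first three terms of \eqref{eq:sz} total at most $Cr(1+|s|)$. Replacing $\mathcal N(0,\sigma\Gamma_1)$ by $\mathcal N(0,\Gamma_1)$ costs at most $C|\sigma-1|$ in total variation. Taking expectations,
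\[
\PP(T\in K)=\E\Phi_K(s,W)+O(\eta+r),
\]
where, with $\varphi$ the density of $\mathcal N(0,\Gamma_1)$,
\[
\Phi_K(s,W)=\chi(W)\int_K\varphi\big(J(W)^{-1}z-s\big)\,|\det J(W)|^{-1}dz.
\]
Differentiate under the integral and substitute $y=J(W)^{-1}z-s$. This bounds the derivatives of order $j\le6$ by $C(1+|s|)^j$, uniformly in $K$. Since $\Theta+\Gamma_1=I$, we have $\E\Phi_K(G)=\PP(Z\in K)$. So \eqref{eq:exp1} gives
\[
\PP(T\in K)-\PP(Z\in K)=\E\cL\Phi_K(G)+O(\eta+r).
\]
The coefficients of $\cL$ are now $\mu$, $n\E a^{\otimes3}$ and $n\E\,a\otimes M$. The last two differ from $\tau$ only through the small points, and hence by at most $Cr$. This gives $\Delta_c\le C(\gamma+r)$. If $K$ is a centered ball, then $\Phi_K$ is even in $s$ and the term with $\cL$ vanishes. This gives $\KS\le C(\eta+r)$ and completes (i).

\medskip
\emph{Step 5: the remaining laws.} The constant $\eta_0\le1/16$ is now fixed. If no scaling has $\eta(B)\le\eta_0$, Theorem~\ref{thm:global} gives $\KS+1/n\ge c$. For a large enough $n_0$, it follows that $\Delta_c\ge\KS\ge c/2$. Suppose that one of the two smooth distances tended to zero along a sequence of such laws and sample sizes. Then $|T|^2$ would converge in distribution to $\chi_d^2$, and P\'olya's theorem would give $\KS\to0$. This contradiction proves (ii). \qed

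\subsection{The Proof of Corollary~\ref{cor:joint}}

Balls are convex, so $\KS\le\Delta_c$. In case (ii) of Theorem~\ref{thm:main}, the other inequality is trivial. In case (i), Lemma~\ref{lem:basic} gives $\gamma(B)\le C\sqrt{\eta(B)}$ and allows $r=4\sqrt\lambda$. Hence $\Delta_c\le C\sqrt{\eta(B)}\le C\sqrt{\KS}$. \qed

\subsection{The Proof of Corollary~\ref{cor:rates}}

Let $X^\circ=\Sigma^{-1/2}X$. Since $X$ is centered, the quantities attached to $B_n$ satisfy
\[
\lambda=n^{-1}\E\min(|X^\circ|^4,n^2),\qquad |\mu|\le\sqrt n\,\E\big[|X^\circ|;|X^\circ|>\sqrt n\big].
\]
By dominated convergence, $B_n$ is a scaling for large $n$ and $\eta(B_n)\to0$. For a large constant $R$ depending on the law, $R/\sqrt n$ is a resolution. Theorem~\ref{thm:main} gives the two displayed equivalences.

If $\KS=O(n^{-a})$, then $n\PP(|X^\circ|>\sqrt n)\le\lambda=O(n^{-a})$, which is the stated tail bound. Conversely, integrating that tail bound gives $\lambda+|\mu|=O(n^{-a})$, because $2+2a<4$. Hence $\KS=O(n^{-a})$ for $a\le1/2$.

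Finally, $n\lambda$ increases to $\E|X^\circ|^4$, and $|\mu|\le\E|X^\circ|^4/n$. So $\eta(B_n)=O(1/n)$ exactly when the fourth moment is finite. \qed

\section{Significance Test}

\textbf{1. Model Test.} To test $H_0:w^*=w_0$, compute the scores $z^{(i)}+G_i(w^1-w_0)$ and the statistic \eqref{eq:T}. Reject when $|T|^2$ exceeds the upper $\alpha$ quantile of $\chi^2_d$. Under $H_0$ and given the training set, the largest difference between the actual and the nominal level, over all $\alpha$, equals $\KS$. It is bounded on both sides by Theorem~\ref{thm:main}.

\textbf{2. Coefficient Test.} Let $k=\infty$. To test $H_0:w_j^*=w_{0j}$, apply Student's statistic to the scalars $w_j^1-w_{0j}+(Az^{(i)})_j$. Theorem~\ref{thm:main} applies in dimension one, so its constants are absolute. The two-sided test is governed by \eqref{eq:main1} and the one-sided test by \eqref{eq:main2}.

\end{document}
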